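# The Worst-Case Limit of Convex Losses in Contextually Supervised Source Separation with Deterministic and Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Wytock and Kolter separate an aggregate signal with a convex program whose losses may couple different times, but they analyze only squared loss. We determine how much other convex losses of the residuals can gain. We take i.i.d. noise of known density, with variance $\sigma^2$ and Fisher information $I$. The features are the sum of a bounded deterministic sequence with singular spectrum and a stationary Gaussian process with a spectral density. Let $M_s$ and $M_a$ be the second-moment matrices of these two parts. We construct convex sliding-window losses whose asymptotic covariance is at most $(I M_s+\sigma^{-2}M_a)^{-1}$, up to an arbitrarily small error. Under a conditioning assumption on the spectral density, we show that this is optimal in the worst case over noise laws. The lower bound covers all $\sqrt T$-consistent convex losses chosen without seeing the Gaussian part, with no locality or smoothness assumption. For a single feature, the efficiency that convexity can guarantee is exactly the singular fraction $M_s/(M_s+M_a)$.

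## 1 Introduction

We study *contextually supervised source separation*, introduced by Wytock and Kolter [1]. One observes only the sum of several signals, such as the energy uses of a home. Each signal comes with features, such as hour of day or temperature, and a convex program fits the signals to their features. For squared loss, Theorem 1 of [1] gives the expected error of source $i$ as
$$\sigma^2\operatorname{tr}\big[X_i^\top X_i\,(X^\top X)^{-1}_{ii}\big].\tag{1}$$
The framework permits any convex loss of the whole time series. In the experiments of [1], tailored objectives improve on squared loss, and the energy model uses losses over windows of time. It is therefore natural to ask how far (1) can be lowered by the choice of loss.

For Gaussian noise it cannot be lowered. For other noise, the Cramér–Rao bound would allow $\sigma^2$ to be replaced by $1/I$, which can be arbitrarily smaller. We show that the portion of this gain available to a convex loss depends on something that $X^\top X$ does not record: the Lebesgue decomposition of the features' spectral measure. Even when the noise is independent over time, a window loss can extract all the Fisher information carried by periodic features. On a Gaussian feature with a spectral density, every convex loss can be held to the accuracy of least squares.

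In the model of Section 3, we contribute 1) convex window losses that approach the Fisher information on the singular part of the spectrum and match the best pointwise convex loss on the rest; 2) a matching worst-case lower bound for all $\sqrt T$-consistent convex losses, under a conditioning assumption; and 3) a proof that, when exactly one feature is random, convexity has a strictly positive cost for every sufficiently regular noise density that is not log-concave.

## 2 Related work

The closest result is due to Feng, Kao, Xu and Samworth [2]. They find the best *pointwise* convex loss $\sum_t\ell(r_t)$ for linear regression by projecting the score onto monotone functions. Its information $I^*$ can be strictly smaller than $I$. Our first theorem exceeds their optimum by using the order of the observations, and our lower bounds apply to losses that couple all residuals. Non-separable convex losses go back at least to rank regression [3]. Estimators that are not required to minimize a convex loss can attain the Cramér–Rao bound [4], so our lower bounds measure the cost of convexity.

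Other barriers to convexity are known. Celentano and Montanari [5] and Tan, Yang and Rush [6] treat convex penalties in high-dimensional regression, and Compton and Schramm [7] treat pointwise convex losses in a planted regression problem. In our setting the dimension is fixed and the loss is arbitrary. The description of regressors by a spectral measure is due to Grenander [8], who used it to study least squares with correlated noise.

Our proofs borrow several devices. Keeping a loss convex by dominating the curvature of a nonconvex term is familiar in signal processing [9]. We use a formula for the density of a minimum-contrast estimator in the spirit of [10], made exact by a random linear perturbation as in [11]. The step that controls a low-degree polynomial through its values on a long interval was suggested by the polynomial method, as used for example in [12].

## 3 Optimization formulation

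We observe $\bar y=X\theta^\star+w\in\mathbb R^T$. The matrix $X=[X_1,\dots,X_k]$ has a fixed number $n$ of columns, and $w$ is the total noise of the sources. As in the analysis of [1], we omit the regularizers and consider
$$\underset{Y,\theta}{\text{minimize}}\ \sum_{i=1}^k\ell_i(y_i-X_i\theta_i)\qquad\text{subject to}\quad\sum_{i=1}^k y_i=\bar y .$$
Eliminating $Y$ leaves
$$\hat\theta\in\arg\min_\theta L_T(\bar y-X\theta),\tag{2}$$
where $L_T$ is the infimal convolution of the $\ell_i$. Every convex $L_T:\mathbb R^T\to\mathbb R$ arises in this way, by taking $\ell_i(r)=L_T(kr)/k$. We therefore work with (2). Ties are broken by choosing the minimizer with the smallest Euclidean residual.

**Features.** Row $t$ of $X$ is $x_t^\top$, where $x_t=d_t+g_t$. We write $X=D+G$ accordingly.

- The sequence $(d_t)$ is deterministic and bounded. For every lag $j$, $T^{-1}\sum_{t\le T}d_{t+j}d_t^\top\to\int \exp(\mathrm ij\omega)\,\mu(d\omega)$, and the matrix measure $\mu$ is singular with respect to Lebesgue measure. Periodic sequences qualify.
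- The process $(g_t)$ is centered, stationary and Gaussian, with spectral density $F(\omega)$ relative to $d\omega/2\pi$. It is independent of $w$.

Either part may vanish. Put $M_s=\int\mu(d\omega)$ and $M_a=\mathbf E g_0g_0^\top$. We assume that $M=M_s+M_a$ is positive definite.

**Noise.** The $w_t$ are i.i.d. with an absolutely continuous density $p$, score $s=-p'/p$, and Fisher information $I=\mathbf Es^2<\infty$. Following [2], let $s^*$ be the projection of $s$ in $L^2(p)$ onto the cone of nondecreasing functions, and put
$$I^*=\mathbf E(s^*)^2=\mathbf E[s^*s]>0 .$$
If $p$ is log-concave, then $I^*=I$. If $p$ has finite variance $\sigma^2$, then $I^*\ge\sigma^{-2}$, because the cone contains the increasing affine functions.

**Losses.** The loss $L_T$ may depend on $T$, $p$, $(d_t)$ and $F$, but it is not random. Thus the realized Gaussian features enter only through $X\theta$. Put $u_T=\sqrt T(\hat\theta-\theta^\star)$. We call $(L_T)$ *$\sqrt T$-consistent* if $\hat\theta$ exists with probability tending to one and $(u_T)$ is tight. A *limit* $u$ is any subsequential limit of $u_T$ in distribution.

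Since $X^\top X/T\to M$ in probability, the asymptotic counterpart of (1) is $\mathbf E\,u_i^\top M_{ii}u_i$, where $u_i$ is the block of source $i$. Let $R_i$ be the infimum of this quantity over limits.

Throughout, scalar functions act on vectors coordinatewise, $\odot$ is the coordinatewise product, and $|\cdot|$ is the Euclidean or Frobenius norm.

## 4 Theoretical analysis

We first state what window losses achieve.

**Theorem 1.** *For every noise density with $I<\infty$ and every $\epsilon>0$, there are a window length $m$ and a smooth convex function $\ell:\mathbb R^m\to\mathbb R$ such that the losses*
$$L_T(r)=\frac1m\sum_{t=0}^{T-m}\ell(r_{t+1},\dots,r_{t+m})$$
*give $u_T\Rightarrow\mathcal N(0,\Sigma)$ with $\big|\Sigma-(IM_s+I^*M_a)^{-1}\big|\le\epsilon$.*

The information matrix of least squares is $\sigma^{-2}M$, and that of the best pointwise convex loss is $I^*M$ [2]. Windows add $(I-I^*)M_s$.

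For the converse we assume that, for some $c_0>0$,
$$F(\omega)\succeq c_0\,\big(\operatorname{tr}F(\omega)\big)\,M_a\qquad\text{for almost every }\omega.\tag{3}$$
This holds for every spectral density if only one feature has a random part. It also holds if the random features have a continuous, positive definite spectral density matrix.

**Theorem 2.** *Assume (3). Given $\sigma^2>0$, $I>\sigma^{-2}$ and $\epsilon>0$, there is a smooth symmetric noise density with variance $\sigma^2$ and Fisher information $I$ such that every limit $u$ of every $\sqrt T$-consistent sequence of convex losses satisfies*
$$\mathbf E(c^\top u)^2\ge(1-\epsilon)\,c^\top(IM_s+\sigma^{-2}M_a)^{-1}c\qquad\text{for all }c\in\mathbb R^n .$$

Because $I^*\ge\sigma^{-2}$, the two theorems together identify the best possible replacement for (1). Under (3),
$$\sup_p\ \inf_{(L_T)}R_i=\operatorname{tr}\Big[M_{ii}\,\big(IM_s+\sigma^{-2}M_a\big)^{-1}_{ii}\Big].\tag{4}$$
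The supremum is over densities with variance $\sigma^2$ and Fisher information $I>\sigma^{-2}$. The infimum is over $\sqrt T$-consistent convex losses. As in (1), we invert first and then take the block.

For a single feature, the efficiency relative to the Cramér–Rao bound in (4) is $(M_s+M_a/(\sigma^2I))/M$. Letting $\sigma^2I\to\infty$ shows that the guarantee over all noise laws is exactly $M_s/M$.

The density in Theorem 2 is a Gaussian with fine ripples. Our last result shows that the obstruction also affects ordinary noise.

**Theorem 3.** *Suppose that exactly one feature, the first, has a nonzero random part. Let $p$ be smooth, positive and not log-concave, with $I<\infty$ and $s'$ bounded. Then there is $\epsilon>0$ such that, for every limit $u$ of every $\sqrt T$-consistent sequence of convex losses, the first coordinate of $u$ has second moment at least $(1+\epsilon)(M^{-1})_{11}/I$.*

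### 4.1 Proofs

Theorem 1 rests on a convexified version of the window loss $|Pe(r)|^2$, where $P$ is a narrow-band filter and $e$ approximates the non-monotone part of the score. The lower bounds have two ingredients. First, the gradient of a convex function cannot align with the drift of certain reversible diffusions. Second, a polynomial identity transfers this constraint from the gradient to the distribution of the minimizer.

**Lemma 1.** *Let $\psi$ and $e$ be smooth bounded functions with bounded derivatives and $\mathbf E\psi=\mathbf Ee=0$. Suppose that $\psi'>0$, that $e'$ is supported in a compact set $\mathcal K\subset\{p>0\}$, and that $\kappa=\mathbf Ee'>0$. There are $C,\delta_0>0$ with the following property. For every $m$, every $\delta\le\delta_0$, and every real circulant orthogonal projection $P$ on $\mathbb R^m$ of rank at most $\delta m$, there is a smooth convex $\ell$ with $\mathbf E\nabla\ell(w)=0$ and*
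$$\mathbf E\big\langle x,\nabla\ell(w)-\psi(w)-Pe(w)\big\rangle^2\le C\delta^{1/3}|x|^2\qquad(x\in\mathbb R^m).$$
*The derivatives of $\ell$ of orders one to three are bounded.*

*Proof.* Choose $\eta>0$ with $\eta|e''|\le\kappa\psi'$ everywhere. Let $\Theta\ge0$ be smooth and convex on $(-\eta,\eta)$, vanish on $[-\eta/2,\eta/2]$, and tend to infinity at $\pm\eta$. Put $\gamma=\delta^{1/3}\le1$ and $R=P+\gamma\,\mathrm{Id}$, and define
$$\Psi(z)=\max_{y\in(-\eta,\eta)^m}\Big\{\langle y,z\rangle-\tfrac12y^\top R^{-1}y-\sum_t\Theta(y_t)\Big\}.$$
This function is smooth and convex. Its gradient is the maximizer $y$, and its Hessian is
$$H=\big(R^{-1}+\operatorname{diag}\Theta''(y)\big)^{-1}\preceq R\preceq2\,\mathrm{Id}.$$
Let
$$\ell(r)=\sum_t\int_0^{r_t}\psi+\kappa^{-1}\Psi(e(r))+\text{a linear function},$$
with the linear function chosen so that $\mathbf E\nabla\ell(w)=0$. Then
$$\nabla^2\ell=\operatorname{diag}\big(\psi'+\kappa^{-1}e''\odot y\big)+\kappa^{-1}\operatorname{diag}(e')\,H\operatorname{diag}(e')\succeq0,$$
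since $|y_t|<\eta$. The derivatives are bounded because $e(r)$ stays in a compact set.

Now take $z=e(w)$. For small $\delta$ we have $|\gamma z_t|\le\eta/4$. The vector $y$ minimizes $\frac12(y-Rz)^\top R^{-1}(y-Rz)+\sum_t\Theta(y_t)$. Comparing it with $\gamma z$ gives $|y-Rz|^2\le2|Pz|^2$, so $|y-\gamma z|\le3|Pz|$. We have $\mathbf E|Pz|^2\le C\delta m$, so cyclic symmetry gives $\mathbf E(y_t-\gamma z_t)^2\le C\delta$ for each $t$. With $\mathcal A=\{t:|y_t|>\eta/2\}$, it follows that
$$\mathbf Ey_t^2\le C\gamma^2,\qquad \mathbf P(t\in\mathcal A)\le C\delta.\tag{5}$$

The quantity to be bounded is the variance of $f(w)=\langle x,\kappa^{-1}e'(w)\odot y-Pe(w)\rangle$. With $\tilde x=\kappa^{-1}e'(w)\odot x$,
$$\nabla f=\kappa^{-1}e''(w)\odot y\odot x+e'(w)\odot(H\tilde x-Px).$$
The $t$-th partial derivative vanishes when $w_t\notin\mathcal K$. A function $h$ of one variable with $h'$ supported in $\mathcal K$ satisfies $\operatorname{Var}h\le(\int_{\mathcal K}|h'|)^2\le C\,\mathbf E(h')^2$, because $p$ is bounded below on $\mathcal K$. The Efron–Stein inequality therefore gives $\operatorname{Var}f\le C\,\mathbf E|\nabla f|^2$.

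By (5), the first term of $\nabla f$ has mean square at most $C\gamma^2|x|^2$. For the second, write
$$H\tilde x-Px=H(\tilde x-x)+(H-R)x+\gamma x .$$
The entries of $\tilde x-x$ are independent and centered, $H^2\preceq2R$, and $R_{tt}\le\delta+\gamma$. Hence $\mathbf E|H(\tilde x-x)|^2\le C\gamma|x|^2$.

Finally, $HR^{-1}v=v$ whenever $v$ vanishes on $\mathcal A$. Thus $(H-R)x=(HR^{-1}-\mathrm{Id})(1_{\mathcal A}\odot Rx)$. The first factor has operator norm at most $3/\gamma$. By (5), $\mathbf E|(H-R)x|^2\le C\delta\gamma^{-2}|x|^2=C\gamma|x|^2$. ∎

*Proof of Theorem 1.* Suppose first that $I>I^*$. Approximate $s^*$ in $L^2(p)$ by a function $\psi$ as in Lemma 1: truncate, mollify, add a small multiple of $\tanh$, and center. Approximate $s-s^*$ by a function in $C_c^\infty(\{p>0\})$, and center it to obtain $e$. Then $\kappa=\mathbf E[es]$ is close to $I-I^*$, so it is positive.

Next we choose $P$. Fix a small $\delta$. By singularity, some symmetric compact null set carries all but $\delta/2$ of the mass of $\operatorname{tr}\mu$. Cover it by a symmetric finite union $\mathcal O$ of open arcs of normalized length less than $\delta/2$. Let $P$ project onto the discrete Fourier frequencies in $\mathcal O$. For large $m$, its rank is at most $\delta m$.

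Put $f_\omega=(\exp(\mathrm ij\omega))_{j\le m}$. Summing geometric series shows that $|(\mathrm{Id}-P)f_\omega|^2=O(1)$ as $m\to\infty$, uniformly on the compact set. Let the subscript $[t]$ select rows $t+1,\dots,t+m$. For large $m$ and every $K$,
$$\lim_{T}\frac1T\sum_t|(\mathrm{Id}-P)D_{[t]}|^2=\int|(\mathrm{Id}-P)f_\omega|^2\operatorname{tr}\mu(d\omega)\le\delta m,$$
$$\mathbf E|PG_{[t]}|^2=\int|Pf_\omega|^2\operatorname{tr}F\,\frac{d\omega}{2\pi}\le K\delta m+m\int_{\operatorname{tr}F>K}\operatorname{tr}F\,\frac{d\omega}{2\pi}.$$
So the limiting average of $\mathbf E|PX_{[t]}-D_{[t]}|^2/m$ tends to zero with $\delta$.

Take $\ell$ from Lemma 1, and set
$$E_t=X_{[t]}^\top\nabla\ell(w_{[t]})-X_{[t]}^\top\psi(w_{[t]})-D_{[t]}^\top e(w_{[t]}).$$
Given $X$, this vector is centered, with mean square at most $C\delta^{1/3}|X_{[t]}|^2+C|PX_{[t]}-D_{[t]}|^2$. The $E_t$ in one residue class modulo $m$ are conditionally independent, so $\mathbf E|m^{-1}\sum_tE_t|^2\le m^{-1}\sum_t\mathbf E|E_t|^2$. Choosing first $\psi$ and $e$, then $\delta$, and then $m$, we can therefore make
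$$\limsup_T\frac1T\,\mathbf E\big|X^\top\nabla L_T(w)-\Xi\big|^2,\qquad \Xi=\sum_t\big(d_t\,s(w_t)+g_t\,s^*(w_t)\big),$$
as small as we like.

Both $T^{-1}\mathbf E\,\Xi\Xi^\top$ and $T^{-1}\mathbf E\,\Xi\,s(w)^\top X$ converge to $J^*=IM_s+I^*M_a$. Consequently, the matrices
$$\Sigma_0=\lim_T\tfrac1T\operatorname{Cov}(X^\top\nabla L_T),\qquad B=\lim_T\tfrac1T\mathbf E\,X^\top\nabla^2L_T\,X=\lim_T\tfrac1T\mathbf E\,X^\top\nabla L_T\,s(w)^\top X$$
are both arbitrarily close to $J^*$. The last equality is integration by parts.

The sample autocovariances of $(x_t)$ converge in probability, and $\max_{t\le T}|x_t|=O_P(\sqrt{\log T})$. Conditionally on $X$, the central limit theorem and the law of large numbers for $m$-dependent variables give $\eta_T=T^{-1/2}X^\top\nabla L_T(w)\Rightarrow\mathcal N(0,\Sigma_0)$ and, for each fixed $u$,
$$L_T(w-Xu/\sqrt T)-L_T(w)=-u^\top\eta_T+\tfrac12u^\top Bu+o_P(1).$$
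For convex functions with such an expansion, with $B\succ0$ and $\eta_T$ tight, the minimizers equal $B^{-1}\eta_T+o_P(1)$ [13]. Hence $\Sigma=B^{-1}\Sigma_0B^{-1}$, which is arbitrarily close to $(J^*)^{-1}$.

If $I=I^*$, the same argument applies with $e=0$, $m=1$ and $\ell'=\psi$. ∎

We turn to the lower bounds. Fix $a\in\ell^2(\mathbb Z)$. Let $\chi$ be the square of a smooth bounded function on $\mathbb R^{2q+1}$ with bounded derivatives. For $q<t\le T-q$, put
$$\partial_t=\sum_{j=1}^Ta_{j-t}\frac{\partial}{\partial w_j},\qquad \chi_t=\chi(w_{t-q},\dots,w_{t+q}),\qquad Y_t=\partial_t\chi_t-\chi_t\sum_{j=1}^Ta_{j-t}\,s(w_j).$$
Write $\partial L=(\partial_tL)_t$ and $Y=(Y_t)_t$.

**Lemma 2.** *Let $p$ be smooth and positive, with $I<\infty$ and $s'$ bounded. For every $\epsilon>0$,*
$$\sup_L\ \mathbf P\big(\langle\partial L(w),Y(w)\rangle>\epsilon\sqrt T\,|\partial L(w)|\big)\longrightarrow0\qquad(T\to\infty),$$
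*where the supremum is over differentiable convex functions on $\mathbb R^T$.*

*Proof.* Let $\mathbf p=p^{\otimes T}$. Start from $w(0)\sim\mathbf p$ and run the diffusion
$$dw_j=\sum_ta_{j-t}\big(Y_t\,d\tau+\sqrt{2\chi_t}\,dW_t\big),$$
where the $W_t$ are independent Brownian motions and $\sqrt{\chi}$ denotes the smooth square root. The coefficients are smooth with at most linear growth, so there is a unique solution for all time.

The generator $f\mapsto\mathbf p^{-1}\sum_t\partial_t(\mathbf p\,\chi_t\,\partial_tf)$ is symmetric in $L^2(\mathbf p)$, so the process is stationary and reversible. To justify this, multiply every $\chi_t$ in the generator by the square of a compactly supported cutoff. The resulting semigroup preserves $C_c^\infty$ and is therefore symmetric. Non-explosion then allows the cutoff to be removed.

We claim that
$$\lim_{\tau\to0}\ \limsup_T\ \sup_{\tau'\le\tau}\ T^{-1}\,\mathbf E|Y(w(\tau'))-Y(w(0))|^2=0.\tag{6}$$
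The variables $s(w_j)$ are independent and centered, and $a\in\ell^2$. So the $Y_t$ are bounded in $L^2$. For any given accuracy, all but a bounded number of them are approximated in $L^2$ by the shifts $f_t$ of one smooth compactly supported function of finitely many coordinates. By the spectral theorem,
$$\mathbf E\big(f_t(w(\tau))-f_t(w(0))\big)^2\le2\tau\sum_{t'}\mathbf E\,\chi_{t'}(\partial_{t'}f_t)^2\le C_f\,\tau,$$
with $C_f$ independent of $t$ and $T$. Together with stationarity, this proves (6).

Let $\mathcal B$ be the event in the lemma, and put $\nu=\partial L/|\partial L|$ on $\mathcal B$. If $w(0)\in\mathcal B$, convexity gives
$$\frac{L(w(\tau))-L(w(0))}{|\partial L(w(0))|}>\epsilon\tau\sqrt T-\int_0^\tau|Y(w(\tau'))-Y(w(0))|\,d\tau'-\Big|\sum_t\nu_t(w(0))\int_0^\tau\sqrt{2\chi_t}\,dW_t\Big|.$$
The last term has mean square at most $2\tau\sup\chi$. By (6) and Markov's inequality,
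$$\pi:=\mathbf P\big(w(0)\in\mathcal B,\ L(w(\tau))\le L(w(0))\big)$$
tends to zero, uniformly in $L$, as $T\to\infty$ and then $\tau\to0$.

Let $\mathcal P_\tau$ be the transition semigroup. Reversibility gives
$$\mathbf P(\mathcal B)^2\le\|\mathcal P_{\tau/2}1_{\mathcal B}\|_{L^2(\mathbf p)}^2=\mathbf P\big(w(0)\in\mathcal B,\ w(\tau)\in\mathcal B\big)\le2\pi .$$
This proves the lemma. ∎

To apply the lemma, we write the Gaussian features as moving averages. Let $\xi$ be Gaussian white noise on $\mathcal H=\ell^2(\mathbb Z;\mathbb R^n)$, and let $\alpha^{(t)}$ be the shift of $\alpha\in\mathcal H$ by $t$. The Fourier coefficients of $F^{1/2}$ provide vectors $\alpha_1,\dots,\alpha_n$ such that we may take $g_{t,j}=\langle\xi,\alpha_j^{(t)}\rangle$. This is where the lower bounds use absolute continuity. Define
$$A_\alpha:\mathbb R^T\to\mathcal H,\qquad A_\alpha v=\sum_tv_t\,\alpha^{(t)},$$
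and write $A_j=A_{\alpha_j}$.

If $\alpha$ is finitely supported, the operator norm of $A_\alpha$ is bounded in $T$. In general it is at most $\sqrt T|\alpha|$. By approximation,
$$\|A_\alpha\|=o(\sqrt T)\qquad\text{for every }\alpha\in\mathcal H.\tag{7}$$

For Theorem 2 we normalize $\sigma=1$ and use
$$p_N(w)\propto\exp\Big(-\frac{w^2}2+\frac{\sqrt2\,\lambda_N}{N}\cos Nw\Big),\qquad s(w)=w+\lambda_Ne(w),\qquad e(w)=\sqrt2\sin Nw .$$
For bounded $\lambda_N$, the ratio of $p_N$ to the standard Gaussian density tends uniformly to one. So the variance tends to one, $\mathbf Ee^2\to1$, and the Fisher information is $1+\lambda_N^2+o(1)$. By continuity we can choose $\lambda_N\to\sqrt{I-1}$ so that the product of variance and information is exactly $I$. A rescaling by a factor tending to one then gives the prescribed values. It therefore suffices to prove the bound of Theorem 2 for $p_N$ with $N$ large.

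**Lemma 3.** *Under $p_N$, for all $\alpha,\beta\in\mathcal H$ and $\epsilon>0$,*
$$\lim_{N\to\infty}\limsup_{T\to\infty}\ \sup_L\ \mathbf P\big(|\langle A_\alpha\nabla L(w),A_\beta e(w)\rangle|>\epsilon\sqrt T\,|A_\alpha\nabla L(w)|\big)=0,$$
*where the supremum is over differentiable convex functions.*

*Proof.* Assume $\alpha\ne0$. Since $\mathbf E|A_\beta e(w)|^2\le2T|\beta|^2$ for every $\beta$, it is enough to treat a dense set of $\beta$. We may thus assume that $\beta$ is finitely supported and $\langle\alpha,\beta\rangle\ne0$.

Set $a_j=\langle\alpha^{(j)},\beta\rangle$. Then $a\in\ell^2$, $a_0\neq0$, and $\partial_tL=\langle A_\alpha\nabla L,\beta^{(t)}\rangle$. Hence
$$|\partial L|\le C_\beta|A_\alpha\nabla L|,\qquad\langle\partial L,e(w)\rangle=\langle A_\alpha\nabla L,A_\beta e(w)\rangle .$$
Take $q=0$ and $\chi(w)=\sqrt2\,(2\mp\cos Nw)/N$. Then $Y$ equals $\pm a_0e(w)$ plus a vector of mean square at most $CT/N^2$, with $C$ independent of $N$. Lemma 2, applied with both signs, gives the claim. ∎

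*Proof of Theorem 2.* Put $J=IM_s+M_a$, and suppose that the bound fails for a sequence of values $N\to\infty$. For each such $N$, fix an offending sequence of losses, a subsequence of $T$ giving the offending limit, and an offending unit vector $c_N$. We may assume $c_N\to c$. Define
$$b=J^{-1}c,\qquad\beta=\sum_jb_j\alpha_j,\qquad V=|\beta|^2,\qquad Z=T^{-1/2}\sum_t(b^\top g_t)\,e(w_t).$$
We will show that the estimator makes no use of the component $Z$ of the score. We drop the subscript $T$, and we regard $\xi$ as a standard Gaussian vector in the finite-dimensional span of the $\alpha_j^{(t)}$, $t\le T$.

*Step 1: an exact density.* For large $T$, the polynomial $\det X^\top X$ in $\xi$ is not identically zero, so $X$ has full rank almost surely. We make three successive changes to the objective $L(w-Xu/\sqrt T)$:

- add a small multiple of $|r|^2$ to $L(r)$;
- mollify $L$;
- add $\zeta^\top u/\sqrt T$, where $\zeta$ is an independent Gaussian vector with small positive variance.

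As the first change vanishes, the minimizer converges to the one selected by our tie-breaking rule. After that change the objective is strongly convex, so its minimizer is stable under the other two. By making the changes small enough for each $T$, we preserve the limit law.

Now $L$ is smooth and strongly convex, and $u$ is the unique solution of
$$X^\top\nabla L(r)=\zeta,\qquad r=w-Xu/\sqrt T .$$
For fixed $\xi$, the map $(r,u)\mapsto(w,\zeta)$ is a smooth bijection with absolute Jacobian $T^{-n/2}\det(X^\top\nabla^2L(r)X)$. So $(\xi,r,u)$ has the almost everywhere positive density
$$\varrho\ \propto\ \exp(-|\xi|^2/2)\ \ p_N^{\otimes T}\big(r+Xu/\sqrt T\big)\ \ p_\zeta\big(X^\top\nabla L(r)\big)\ \det\big(X^\top\nabla^2L(r)X\big).\tag{8}$$

*Step 2: a shift that fixes the estimator.* Let $v_0(r)=A_\beta e(r)/\sqrt T$, so that $Z=\langle\xi,v_0(w)\rangle$. Let $v(r)$ be the component of $v_0(r)$ orthogonal to $A_1\nabla L(r),\dots,A_n\nabla L(r)$. Define
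$$\Phi_\tau(\xi,r,u)=(\xi+\tau v(r),\,r,\,u).$$
This map preserves Lebesgue measure and fixes $u$. It also fixes $\zeta$, because the $j$-th entry of $X^\top\nabla L(r)$ depends on $\xi$ only through $\langle\xi,A_j\nabla L(r)\rangle$. It moves $w$ by $\tau\Delta$, where $\Delta=T^{-1/2}\sum_ju_jA_j^*v$.

Fix $N$ and let $T\to\infty$. The law of large numbers gives $|v_0(w)|^2\to V\,\mathbf Ee^2$ in probability, first for finitely supported $\beta$ and then by approximation. Tightness of $u$ gives $|r-w|=O_P(1)$. By (7), both $|v_0(r)-v_0(w)|$ and $|\Delta|$ then tend to zero in probability.

Given $(\xi,\zeta)$, the minimum value of the perturbed objective is a differentiable convex function of $w$, with gradient $\nabla L(r)$. Lemma 3 applies to this function. Moreover, (3) implies that for all $z\in\mathbb R^T$ and $h\in\mathbb R^n$,
$$\Big|\sum_jh_jA_jz\Big|^2=\int h^\top Fh\ \Big|\sum_tz_t\exp(\mathrm it\omega)\Big|^2\frac{d\omega}{2\pi}\ \ge\ c_0\,(h^\top M_ah)\sum_j|A_jz|^2 .$$
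The left side vanishes for $h\in\ker M_a$. Hence every unit vector in the span of the $A_jz$ is a combination, with uniformly bounded coefficients, of the normalized nonzero vectors $A_jz$. Lemma 3 therefore gives
$$|v(r)-v_0(w)|=o_P(1).$$
From here on, $o_P(1)$ refers to letting $T\to\infty$ and then $N\to\infty$.

Given $w$, the variable $Z$ is centered Gaussian with variance $|v_0(w)|^2$. Also,
$$|\langle\xi,v_0(w+\tau\Delta)-v_0(w)\rangle|\le\sqrt2N\,|\tau\Delta|\,|Gb|/\sqrt T=o_P(1).$$
Thus, for each fixed $\tau$,
$$Z\Rightarrow\mathcal N(0,V),\qquad Z\circ\Phi_\tau=Z+\tau V+o_P(1).\tag{9}$$

Let $\Lambda_\tau=(\varrho\circ\Phi_\tau)/\varrho$. Under $\Phi_\tau$, the logarithm of the noise factor in (8) changes by $-\tau s(w)^\top\Delta+O(N\tau^2|\Delta|^2)$. Therefore
$$\Lambda_\tau=Q(\tau)\exp\big(-\tau Z'-\tau^2V/2+o_P(1)\big),\qquad Z'=\langle\xi,v\rangle+s(w)^\top\Delta,\tag{10}$$
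where $Q(\tau)$ is the ratio of the determinants in (8). Since $r$ is fixed and $X$ is affine in $\tau$, the function $Q$ is a nonnegative random polynomial of degree at most $2n$, with $Q(0)=1$.

Choose $T=T(N)$ growing fast enough that (9) and (10) hold along a single sequence for all rational $\tau$. We also require the law of $U=c_N^\top u$ to approach the offending limit law. Along a subsequence, $(U,Z)\Rightarrow(U_\infty,Z_\infty)$, where
$$\mathbf EU_\infty^2\le(1-\epsilon)\,c^\top J^{-1}c.\tag{11}$$

*Step 3: the polynomial is asymptotically constant.* For every $f\ge0$ we have $\mathbf E[\Lambda_\tau\,(f\circ\Phi_\tau)]=\mathbf Ef$. Take $f=\min\{K',\exp(\tau Z-\tau^2V/2)\}$, whose limiting mean is at most one. Apply Markov's inequality, use (9) and (10), and let $K'\to\infty$. This yields
$$\limsup\ \mathbf P\big(Q(\tau)\exp(\tau(Z-Z'))>K\big)\le2/K\tag{12}$$
for every $K>0$ and every rational $\tau$. The bound does not depend on $\tau$.

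Fix a positive integer $h$. With probability at least $1-8n/K-o(1)$, the polynomial $Q(\tau)Q(-\tau)$ lies in $[0,K^2]$ at each of the points $\tau=\pm h,\dots,\pm2nh$. It equals one at zero and has degree at most $4n$. By Lagrange interpolation, it has no complex root of modulus less than $h/C(n,K)$.

Since $K$ and $h$ are arbitrary, the roots of $Q$ tend to infinity in probability. Hence $Q(\tau)\to1$ in probability for each $\tau$. Applying (12) at $\tau=\pm h$ with $h$ large now gives $Z-Z'\to0$ in probability.

It follows that $\Lambda_\tau\Rightarrow\exp(-\tau Z_\infty-\tau^2V/2)$, jointly with $U$. These variables are nonnegative with mean one, and their limit also has mean one, so they are uniformly integrable. Since $\Phi_\tau$ fixes $U$, every bounded continuous $\phi$ satisfies
$$\mathbf E\big[\phi(U_\infty)\exp(-\tau Z_\infty-\tau^2V/2)\big]=\mathbf E\phi(U_\infty).$$
This holds for rational $\tau$, and hence for all $\tau$. Differentiating at zero gives $\mathbf E[\phi(U_\infty)Z_\infty]=0$. As $\mathbf EZ^2$ is bounded, $\mathbf E[\phi(U)Z]\to0$.

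*Step 4: the information inequality.* Let $S=T^{-1/2}\sum_t(b^\top x_t)s(w_t)$. Moving $w$ by $\tau Xb/\sqrt T$ moves $u$ by $\tau b$. For $\phi(x)=K\tanh(x/K)$, integration by parts therefore gives
$$\mathbf E[\phi(U)S]=(c_N^\top b)\,\mathbf E\phi'(U).\tag{13}$$
By Step 3, in the limit we may replace $S$ by
$$S-\lambda_NZ=T^{-1/2}\sum_t\big((b^\top d_t)\,s(w_t)+(b^\top g_t)\,w_t\big).$$
Its mean square tends to $b^\top Jb=c^\top b=c^\top J^{-1}c$. The Cauchy–Schwarz inequality gives
$$\mathbf E\phi(U_\infty)^2\ge c^\top J^{-1}c\,\big(\mathbf E\phi'(U_\infty)\big)^2 .$$
Letting $K\to\infty$ contradicts (11). ∎

*Proof of Theorem 3.* Write the random part of the first feature as $\sum_ja_{t-j}\xi_j$, with i.i.d. standard Gaussian $\xi_j$. Define $A:\mathbb R^T\to\ell^2(\mathbb Z)$ by $(Av)_t=\sum_{j=1}^Ta_{j-t}v_j$.

Choose an interval on which $s'\le-\gamma<0$, and choose $q$ with
$$\gamma\sum_{|j|\le q}a_j^2>\sup|s'|\sum_{|j|>q}a_j^2 .$$
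Let $\chi$ be the square of a nonzero bump function supported where all $2q+1$ coordinates lie in that interval. Integration by parts shows that
$$\mathbf E\big[Y_t\,(As(w))_t\big]=-\mathbf E\Big[\chi_t\sum_ja_{j-t}^2\,s'(w_j)\Big]$$
is bounded below by a positive constant.

Extend $Y$ by zero to an element of $\ell^2(\mathbb Z)$. Truncating $a$ and using the law of large numbers, we find that $|Y|^2/T$, $|As(w)|^2/T$ and $\langle Y,As(w)\rangle/T$ converge in probability to positive constants. So the angle between $Y$ and $As(w)$ tends to $\pi/2-2\vartheta$ for some $\vartheta>0$.

Make $L$ smooth and strongly convex as in Step 1, without adding $\zeta$. Minimizing over the coefficients of the deterministic features leaves a nonrandom differentiable convex function $\tilde L$. By Lemma 2, with probability tending to one, $A\nabla\tilde L(w)$ either vanishes or makes an angle of at least $\vartheta$ with $As(w)$.

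Let $U$ be the first coordinate of $u_T$. Define $S$ as in Step 4, now with $b$ equal to the first column of $M^{-1}$. Then $b_1=(M^{-1})_{11}>0$ and $S\Rightarrow\mathcal N(0,Ib_1)$. We have $U>0$ exactly when the first column of $X$ has positive inner product with $\nabla\tilde L(w)$. Given $w$, the following hold:

- The event $\{U>0\}$ is a half-space in $\xi$ with normal $A\nabla\tilde L(w)$, or is trivial if this vector vanishes.
- The event $\{S>0\}$ is a half-space with normal $As(w)$, whose boundary is at distance $O_P(1)$ from the origin.

The Gaussian measure of the symmetric difference of two such sets is bounded below in terms of $\vartheta$ and that distance. Hence every joint limit satisfies $\mathbf P(U_\infty S_\infty\le0)\ge\pi_0$, where $\pi_0>0$ does not depend on the losses.

We may assume $\mathbf EU_\infty^2<\infty$. The identity (13) then gives $\mathbf E[U_\infty S_\infty]=b_1$, so
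$$\mathbf EU_\infty^2-\frac{b_1}{I}=\mathbf E\Big(U_\infty-\frac{S_\infty}I\Big)^2\ge I^{-2}\,\mathbf E\big[S_\infty^2;\ U_\infty S_\infty\le0\big].$$
Since $S_\infty$ is a nondegenerate Gaussian variable, the right side is bounded below by a positive constant that does not depend on the losses. ∎

## 5 Examples

**Base load and cooling.** Give the base load 24 hour-of-day indicators. Give cooling one temperature feature, consisting of a daily profile with mean square $v_s$ and a Gaussian fluctuation with variance $v_a>0$ and any spectral density. The correlation factor of [1] is then $\rho=1+v_s/v_a$. Absorbing the daily profile into the base coefficients makes the information matrix diagonal and gives the following asymptotic errors.

| Estimator | Base load | Cooling |
|---|---|---|
| Least squares, from (1) | $24\sigma^2+(\rho-1)\sigma^2$ | $\rho\sigma^2$ |
| Best convex loss under the worst noise, from (4) | $24/I+(\rho-1)\sigma^2$ | $\rho\sigma^2$ |
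| Cramér–Rao bound | $24/I+(\rho-1)/I$ | $\rho/I$ |

The cost of learning the daily pattern can always be brought arbitrarily close to its statistical minimum. In the worst case, the additional cost of distinguishing the two sources cannot be reduced at all.

**Common noise laws.** Theorem 3 applies to Cauchy and Student noise. It also applies to an i.i.d. on/off load plus Gaussian noise, when the two levels are well separated. For Cauchy noise, the best pointwise convex loss has efficiency about $0.88$ [2]. With periodic features, window losses approach efficiency one. With a single Gaussian feature that has a spectral density, all $\sqrt T$-consistent convex losses stay bounded away from one.

**Predictability is not the criterion.** A band-limited Gaussian feature is determined by its past, yet it contributes only to $M_a$. The $\pm1$ Thue–Morse sequence has no periodic component, yet its spectrum is singular, so it contributes only to $M_s$.

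## 6 Conclusion and discussion

For the features considered here, and under (3), formula (4) is the best guarantee in terms of noise variance and Fisher information that convex residual losses can put in place of the least-squares error of [1]. Two designs with the same limiting Gram matrix, and hence the same asymptotic least-squares error, can have optimal convex errors that differ by an arbitrarily large factor.

Several questions remain. We have found the worst case over noise laws, but not the exact optimum for each fixed law when $M_a\ne0$. We do not know whether (3) can be removed. Our construction uses the noise density and may need long windows, so a data-driven version with finite-sample guarantees would be useful. Finally, our results concern the noiseless components $X_i\theta_i^\star$ under independent noise. They do not cover the signal regularizers of [1] or noise that is correlated over time.
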